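\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{\bf Theorem}[section]
\newtheorem{defi}{\bf Definition}[section]
\newtheorem{nota}{\bf Notation}[section]
\newtheorem{lem}{\bf Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\bf {\Large Superimposing block designs to obtain plans orthogonal through the block factor}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip10pt
{\bf {\large Abstract}}
\vskip5pt

We ask when $m$ given block designs can be superimposed to form a plan orthogonal through the block factor (POTB). If $L_1,\dots,L_m$ are their incidence matrices and $D_k$ is the diagonal matrix of block sizes, then $L_iD_k^{-1}L_j'$ must be an integer matrix for $i\ne j$. We prove that this condition is also sufficient under the following assumptions, where $q$ is large and $\delta>0$ is small in terms of $m$. The block sizes and replications are at least $q$, the canonical efficiency factors are at least $1-1/q$, no incidence exceeds $q^\delta$ times its proportional value, and there are at most $\exp(q^\delta)$ runs.

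In particular, $m$ balanced incomplete block designs with $b$ blocks of a large size $k$, with at most $k^{1+\delta}$ treatments each and $bk\le\exp(k^\delta)$, can be superimposed if and only if $k$ divides every entry of $L_iL_j'$ for $i\neq j$. The resulting plans are universally optimal. Thus, for fixed $t$, every Hadamard matrix of sufficiently large order $2s+2$ gives a universally optimal POTB for an $s^t(s+1)$ experiment on $2s$ blocks, whether or not $s$ is a prime power. Finally, we prove a conjecture of Bagchi and Bagchi on six two-level factors in two blocks of size five.

\section{Introduction}

Morgan and Uddin (1996) found main effect plans in incomplete blocks in which no factor loses information on account of the others. Further plans of this kind are due to Mukerjee, Dey and Chatterjee (2002) and Bose and Bagchi (2007). Bagchi (2010) isolated their common property, orthogonality through the block factor. In a plan with this property (a POTB), each factor is estimated as precisely as in its marginal design, that is, the block design formed by that factor alone. Bagchi and Bagchi (2020) gave several optimal series of POTBs. One of them is for an $s^t(s+1)$ experiment on $2s$ blocks of size $(s+1)/2$, where $s\equiv3\pmod 4$ is a prime power and $t=(s-1)/2$. Plans with two factors have also been studied as perfect Graeco-Latin designs (Rees and Preece (1999)) and as triple arrays (Preece, Wallis and Yucas (2005), Nilson and Cameron (2017), Bagchi and Bagchi (2026)).

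These constructions obtain the marginal designs and their arrangement into runs together, typically from a finite field or an orthogonal array. Suppose instead that only the marginal designs are given. Can their levels be matched within the blocks so that the plan is a POTB? For two factors this question contains the ordering problem for triple arrays, which goes back to Agrawal (1966); see Gordeev and \"Ohman (2025). For three or more factors we know of no earlier criterion that applies to arbitrary balanced incomplete block designs (BIBDs), even dense ones.

In this paper we give such a criterion for any fixed number of factors. For large, efficient and not too sparse marginal designs, the obvious integrality condition is the only obstacle. In this range the search for an optimal POTB becomes a search for optimal one-factor designs satisfying congruences.

The proof is probabilistic and uses absorption. Its outline follows Delcourt and Postle (2024) and Keevash (2024), as does the use of private substitutes for edges. The correction of a fractional solution follows an idea of Glock, K\"uhn, Lo and Osthus (2023), and our small absorbers adapt the transformers of Barber et al.\ (2016, 2017). The general decomposition theorems of Keevash (2018) and Glock et al.\ assume that every small set of vertices has many common neighbours. This can fail for a BIBD: in one of the designs we obtain from $PG(d,2)$, three collinear levels lie in no common block. We use the efficiency factors in place of that assumption.

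Section 2 fixes the notation. In Section 3 we state the criterion [see Theorem \ref{main}] and deduce (a) its form for balanced block designs [see Theorem \ref{bbd}], (b) optimal plans from symmetric designs [see Theorem \ref{symm}] and (c) optimal plans from all large Hadamard matrices [see Theorem \ref{had}]. Section 4 contains the construction that proves the criterion. In Section 5 we settle the conjecture of Bagchi and Bagchi (2020), which concerns a small set up where integrality fails [see Theorem \ref{conj}].

\section{Preliminaries}

We use the additive fixed effects model with uncorrelated errors of equal variance.

\begin{nota}
(a) A plan has $m\ge2$ treatment factors $A_1,\dots,A_m$ and $n$ runs in $b$ blocks. $V_0$ is the set of blocks, $k_x$ is the size of the block $x$, and $D_k=\mathrm{diag}(k_x)$. $V_j$ is the set of levels of $A_j$, and $s_j=|V_j|\ge2$.

(b) $L_j(a,x)$ is the number of runs of the block $x$ with $A_j$ at level $a$. We call the block design with incidence matrix $L_j$ the {\bf marginal design} of $A_j$. Its row sums are the replications $r_a$, and $R_j=\mathrm{diag}(r_a)$. The $A_i$ versus $A_j$ incidence matrix is $N_{ij}$.

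(c) $C_j$ is the information matrix of $A_j$ after eliminating the blocks and all other factors, and $C(L_j)=R_j-L_jD_k^{-1}L_j'$. The {\bf canonical efficiency factors} of $L_j$ are the eigenvalues of $R_j^{-1/2}C(L_j)R_j^{-1/2}$ on the orthogonal complement of $R_j^{1/2}1$.
\end{nota}

\begin{defi}
A plan is a {\bf POTB} if
\begin{equation}\label{otb}
N_{ij}=L_iD_k^{-1}L_j'\quad\mbox{for all } i\ne j.
\end{equation}
Block designs with the same block sizes {\bf can be superimposed} if they are the marginal designs of a POTB.
\end{defi}

\begin{defi}
A {\bf balanced block design} with $s$ treatments has constant block size $k$, constant replication, incidences $\lfloor k/s\rfloor$ or $\lceil k/s\rceil$, and $LL'$ of the form $\alpha I+\beta J$. If $2\le k<s$, it is a BIBD.
\end{defi}

\begin{lem}\label{opt}
A POTB whose marginal designs are balanced block designs is universally optimal for each factor, among all plans with the same blocks and numbers of levels.
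\end{lem}

{\bf Proof :} In any plan $C(L_j)-C_j$ is non-negative definite, and in a POTB it is zero. A balanced block design maximises $\tr C(L_j)$ and makes $C(L_j)$ completely symmetric. Now apply Proposition 1 of Kiefer (1975). $\Box$

\vspace{.5em}
Apart from standard facts on flows and the inequalities of Chernoff and McDiarmid, we need one result. It is a special case of Theorem 1.2 of Ehard, Glock and Joos (2020).

\begin{theo}\label{egj}
Let $g\ge2$ and $\varepsilon=1/(100g^2)$, and let $\Delta$ be sufficiently large. Let ${\cal H}$ be a $g$-uniform hypergraph with degrees at most $\Delta$, codegrees at most $\Delta^{1/2}$, and at most $\exp(\Delta^{\varepsilon^2})$ hyperedges. Take at most $\exp(\Delta^{\varepsilon^2})$ non-negative weight functions $\omega$ on the hyperedges, each with total $\omega({\cal H})\ge\Delta^{3/2}\max\omega$. Then some matching ${\cal M}$ satisfies $\omega({\cal M})\ge(1-\Delta^{-\varepsilon})\,\omega({\cal H})/\Delta$ for all these $\omega$.
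\end{theo}

\section{Integrality versus orthogonality through the block factor}
\setcounter{equation}{0}

The right side of (\ref{otb}) depends only on the marginal designs, while the left side is an integer matrix. Our main result is a converse.

\begin{theo}\label{main}
For every $m\ge2$ there are $\delta>0$ and $q_0$ with the following property. Let $q\ge q_0$. Let $L_1,\dots,L_m$ be block designs with the same block sizes and with $n\le\exp(q^\delta)$ runs. Suppose each $L_j$ satisfies the following.

(a) All block sizes and replications are at least $q$.

(b) $L_j(a,x)\le q^\delta\, r_ak_x/n$ for every level $a$ and block $x$.

(c) All canonical efficiency factors are at least $1-1/q$.

Then these designs can be superimposed if and only if $L_iD_k^{-1}L_j'$ is an integer matrix for all $i\ne j$.
\end{theo}

The proof is in Section 4. We take $q_0^\delta\ge2$ throughout.

\vspace{.5em}
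{\bf Remark 3.1:} Neither half of (a) can be dropped. For the replications, take one block of size $2s$ with $s\equiv2\pmod4$, one $s$-level factor and three two-level factors, all equireplicate. Integrality holds, and so do (b) and (c). But in a POTB the two runs at each level of the first factor would differ in each of the other factors. This would give three orthogonal $\pm1$ vectors of length $s$, which is impossible. For the block sizes, exchange the roles of the first factor and the blocks, so that three two-level factors are laid in $s$ complete blocks of size two.

\begin{theo}\label{bbd}
Let $\delta,q_0$ be as in Theorem \ref{main}. Let $L_1,\dots,L_m$ be balanced block designs with $b$ blocks of size $k$. Let $q$ be the least of $k$ and their replications; for BIBDs $q=k$. Suppose that $q\ge q_0$, $bk\le\exp(q^\delta)$ and $s_j\le kq^\delta$ for all $j$.

(a) The designs can be superimposed if and only if $k$ divides every entry of $L_iL_j'$ for all $i\ne j$. The resulting POTB is universally optimal for each factor.

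(b) In particular, a BIBD in this range is the common marginal design of the $m$ factors of a POTB if and only if $k$ divides both its replication and its concurrence.
\end{theo}

{\bf Proof :} For BIBDs, $q=k$ by Fisher's inequality. Consider one design $L$, with $s$ treatments and replication $r=bk/s$. Its entries are at most $\lceil k/s\rceil\le q^\delta k/s$, which is condition (b) of Theorem \ref{main}.

Let $\theta$ be the eigenvalue of $LL'$ on the contrasts, and let $f$ be the fractional part of $k/s$. Taking traces gives $\theta(s-1)=bsf(1-f)$. So $\theta=r(s-k)/(s-1)$ if $k<s$, and $\theta\le b/2$ otherwise. In both cases $\theta\le r$. The efficiency factors $1-\theta/(rk)$ are therefore at least $1-1/q$. Now apply Theorem \ref{main} and Lemma \ref{opt}. $\Box$

\begin{theo}\label{symm}
For every $t\ge1$ there are $\delta>0$ and $k_0$ with the following property. Suppose a symmetric $2$-$(v,s,\lambda)$ design has order $k=s-\lambda\ge k_0$, that $v\le k^{1+\delta}$, and that $\lambda$ divides $k-1$. Then there is a POTB for an $s^t(v-s)$ experiment on $v-1$ blocks of size $k$ which is universally optimal for each factor.
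\end{theo}

{\bf Proof :} Fix a block $B_0$ of the symmetric design, and let $B$ range over the other blocks. As in Agrawal (1966), the sets $B_0\setminus B$ form a BIBD $L$ on $s$ points, and the sets $B\setminus B_0$ form a BIBD $M$ on $v-s$ points. Both have block size $k$. Exactly $v-2s+\lambda=k(k-1)/\lambda$ blocks miss two given points. Exactly $k$ blocks contain one given point and miss another. Hence
$$LL'=kI+\frac{k(k-1)}{\lambda}J\quad\mbox{and}\quad LM'=kJ.$$
Apply Theorem \ref{bbd} to $t$ copies of $L$ and one copy of $M$. $\Box$

\vspace{.5em}
{\bf Remark 3.2:} The theorem applies to the points and hyperplanes of $PG(d,Q)$ for every prime power $Q$, once $d$ is large in terms of $t$. It does not apply to projective planes. For $t=1$ the assumption that $\lambda$ divides $k-1$ is not used, and the plan is a triple array.

\begin{theo}\label{had}
Fix $t\ge1$, and let $s$ be odd and sufficiently large. The following are equivalent.

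(a) There is a Hadamard matrix of order $2s+2$.

(b) There is a POTB for an $s^t(s+1)$ experiment on $2s$ blocks of size $(s+1)/2$, whose marginal designs are BIBDs, and in which each level of the last factor occurs exactly once with each level of every other factor.

The plan in (b) is universally optimal for each factor.
\end{theo}

{\bf Proof :} Given (a), apply the proof of Theorem \ref{symm} to a Hadamard $2$-$(2s+1,s,(s-1)/2)$ design, for which $\lambda=k-1$.

The converse is known from the theory of triple arrays (see Gordeev and \"Ohman (2025), Theorem 4.5), and is short. Let $L$ and $M$ be the first and last marginal designs. Append $(-1,-1)$ to each row of $2L-J$ and $(1,-1)$ to each row of $2M-J$. Together with a row of ones, these are $2s+2$ orthogonal $\pm1$ rows of length $2s+2$. $\Box$

\vspace{.5em}
{\bf Remark 3.3:} This covers, for instance, $s=4^h-1$ for all large $h$, and these numbers are not prime powers. For prime powers $s\equiv3\pmod4$, the series of Bagchi and Bagchi (2020) has many more factors than ours. Our results are existence theorems, and $q_0$ is far beyond the size of a practical experiment.

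\section{Construction of the plans}
\setcounter{equation}{0}

In this section we assume the hypotheses of Theorem \ref{main} and the integrality condition.

\begin{nota}
(a) $\rho=q^\delta$, $\tau=q^{-1/2}$, $g=\binom{m+1}{2}$, $\varepsilon=1/(100g^2)$ and $p=\tau^{\varepsilon/(2g)}$.

(b) {\bf Bounded} means bounded in terms of $m$. We write $X=O^*(Y)$ if $|X|\le\rho^CY$ for a bounded $C$. The maximum norm is $\|\cdot\|$.
\end{nota}

The finitely many exponents $C$ that occur will not depend on $\delta$. We choose $\delta<\varepsilon^2/4$ so small that every such $\rho^C$ is at most $p^{-1/2}$, and then we choose $q_0$ large. In particular, $O^*(p)$ and $O^*(\tau)$ tend to zero as $q$ grows, and $O^*(\tau^2)\le\tau$.

\subsection{The fractional plan.}

Let $G$ be the multigraph with parts $V_0,\dots,V_m$ defined as follows. Join $x\in V_0$ and $a\in V_j$ by $L_j(a,x)$ edges. Join $a\in V_i$ and $c\in V_j$, for distinct $i,j\ge1$, by as many edges as the $(a,c)$ entry of $L_iD_k^{-1}L_j'$. Such a pair $(a,c)$ is called a {\bf cell}. Each vertex $u$ sends the same number $d(u)\ge q$ of edges to every other part, namely $d(x)=k_x$ and $d(a)=r_a$. There are $gn\le ge^\rho$ edges in all.

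\begin{defi}
(a) A {\bf clique} consists of one vertex from each part and one edge between every two of these vertices. A set of edges is {\bf decomposable} if it is an edge-disjoint union of cliques.

(b) For a real function on the edges, the degree of a vertex towards another part is the sum of the function over the edges joining them. The function is {\bf divisible} if each vertex has the same degree towards all other parts. Sets are identified with their indicator functions.
\end{defi}

Cliques and $G$ itself are divisible. If $G$ is decomposable, we read each clique as a run and obtain the required POTB. So we have to decompose $G$.

Define a random clique $\K$, with vertices $Z_0,\dots,Z_m$, as follows. Choose $Z_0=x$ with probability $k_x/n$. Given $x$, choose the $Z_j$ independently, with $Z_j=a$ having probability $L_j(a,x)/k_x$. Then choose the edges independently and uniformly among those joining these vertices. By the definition of $G$, {\em every edge lies in $\K$ with probability $1/n$}. This is where the form of (\ref{otb}) enters.

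\begin{nota}
(a) Each part carries the probability measure $\mu(u)=d(u)/n$, and $\E_u$ is the average over $u$ with respect to $\mu$. The density of the pair $(Z_i,Z_j)$ is $\kappa(u,w)=n\,e(u,w)/(d(u)d(w))$, where $e(u,w)$ is the number of edges joining $u$ and $w$.

(b) A cell $(a,c)$ is {\bf regular} if $1/2\le\kappa(a,c)\le2$. An edge is regular if it meets a block or lies in a regular cell.

(c) $W(e,f)=\Pr(f\in\K\mid e\in\K)$ for edges $e\ne f$, and $W(e,e)=0$. A set $B$ of edges is {\bf sparse} if $\sum_{f\in B}W(e,f)=O^*(p)$ for every edge $e$.

(d) For a real function $\psi$ on the cliques, $\partial\psi(e)=\E[\psi(\K)\mid e\in\K]$. Being a linear combination of cliques, $\partial\psi$ is divisible.
\end{nota}

We have $\kappa(a,c)=\E_x\kappa(x,a)\kappa(x,c)$. Hypotheses (b) and (c) say that, between $V_0$ and each $V_j$,
\begin{equation}\label{kern}
0\le\kappa(x,a)\le\rho,\ \mbox{ and the kernel }\kappa(x,a)-1\mbox{ has norm at most }\tau\mbox{ on }L^2(\mu).
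\end{equation}

\begin{lem}\label{basic}
(a) Fix a level $a$ and another factor. Then $\E_c(\kappa(a,c)-1)^2\le\rho\tau^2$. So the levels $c$ for which $(a,c)$ is irregular have measure at most $4\rho\tau^2$.

(b) $W$ is symmetric, with row sums $g-1$ and entries $O^*(\tau^2)$. Given $e\in\K$, the probability that another edge of $\K$ is irregular is $O^*(\tau^2)$.

(c) A sparse set has $O^*(p)d(u)$ edges at each vertex $u$.
\end{lem}

{\bf Proof :} (a) We have $\kappa(a,c)-1=\E_x\kappa(x,a)(\kappa(x,c)-1)$ and $\E_x\kappa(x,a)^2\le\rho$. Apply (\ref{kern}).

(b) The symmetry and the row sums are clear. Suppose $e$ does not meet $V_j$, where $j\ge1$. Given $e\in\K$ and all other vertices of $\K$, the level $Z_j$ has density $\kappa(Z_0,\cdot)\le\rho$. By (a), it lies in an irregular cell of $\K$ with probability $O^*(\tau^2)$. This proves the last assertion.

Now let $e\ne f$ lie in a common clique. By symmetry we may assume that $f=uc$, where $c\in V_j$, $j\ge1$, and $e$ does not meet $V_j$. Condition as before. If $u$ is a block, then $f$ has probability at most $1/k_u$. If $(u,c)$ is a regular cell, then $e(u,c)\ge d(u)\mu(c)/2$, so $f$ has probability at most $2\rho/d(u)$. The irregular case was bounded above.

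(c) Let $f$ join $u$ to $V_j$. The sum of $W(e,f)$ over the $d(u)$ edges $e$ from $u$ to a fixed third part is $1$. Now sum over the edges $f$ of the sparse set. $\Box$

\vspace{.5em}
The next lemma lets us correct the fractional plan after some edges have been set aside.

\begin{lem}\label{fill}
There is a bounded $C_0$ such that every divisible $f$ equals $\partial\psi$ for some $\psi$ with $\|\psi\|\le C_0\|f\|$.
\end{lem}

{\bf Proof :} Let $\bar f$ be the average of $f$ over parallel edges. The function $\psi_0(K)=\sum_{e\in K}(f-\bar f)(e)$ has $\partial\psi_0=f-\bar f$. So we may assume that $f$ is a function of pairs of vertices, zero on non-adjacent pairs.

By divisibility, $F(x)=\E[f(Z_0,Z_j)\mid Z_0=x]$ does not depend on $j$. Put
$$\psi_1=\sum_{j=1}^m f(Z_0,Z_j)-(m-1)F(Z_0).$$
Then $\partial\psi_1=f$ on all edges that meet a block. The difference $f-\partial\psi_1$ is divisible and vanishes on those edges. Hence its restriction to each $V_i\times V_j$, with $i,j\ge1$, is {\em centred}: it has mean zero given $Z_i$, and also given $Z_j$. It is enough to treat one centred function $f$ on $V_i\times V_j$, extended by zero.

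For any centred $h$ put
$$h_1(x,a)=\E_c\kappa(x,c)h(a,c),\quad h_2(x,c)=\E_a\kappa(x,a)h(a,c),\quad h_0(x)=\E_a\kappa(x,a)h_1(x,a),$$
$$\psi_h=h(Z_i,Z_j)-h_1(Z_0,Z_i)-h_2(Z_0,Z_j)+h_0(Z_0).$$
With the other vertices fixed, $\psi_h$ has mean zero over $Z_i$, and also over $Z_j$. So $\partial\psi_h$ vanishes outside $V_i\times V_j$ and is centred. On $V_i\times V_j$ it equals $h-Uh$, where
$$Uh(a,c)=\E[h_1(Z_0,a)+h_2(Z_0,c)-h_0(Z_0)\mid Z_i=a,\ Z_j=c].$$
Thus $U$ maps centred functions to centred functions, and $\|Uh\|\le3\|h\|$.

Let $\|h\|\le1$. As $h$ is centred, $\E_ch(a,c)=\E_c(1-\kappa(a,c))h(a,c)$, which is $O^*(\tau)$ by Lemma \ref{basic}(a). So (\ref{kern}) gives $\E_x|h_1(x,a)|=O^*(\tau)$ for every $a$. The same holds for $h_2$, and hence for $h_0$. Given a regular cell, $Z_0$ has density at most $2\rho^2$. Therefore $Uh=O^*(\tau)$ on regular cells.

Each value of $(Uh)_1$, $(Uh)_2$ and $(Uh)_0$ is an average of $Uh$ in which the irregular cells have weight $O^*(\tau^2)$. It follows that $\|U^2h\|=O^*(\tau)\le1/2$. So the series $h=\sum_{t\ge0}U^tf$ converges, $\|h\|\le8\|f\|$, and $\partial\psi_h=f$. $\Box$

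\subsection{Placing small configurations.}

\begin{lem}\label{greedy}
Let $X_1,\dots,X_N$ be random non-empty sets of edges, of bounded size, and put $w_i(e)=\Pr(e\in X_i)$. Suppose $w_i(e)\le\tau$ and $\sum_iw_i(e)=O^*(p)$ for all $i$ and $e$. Then one can choose a possible value of each $X_i$ so that the chosen sets are disjoint and their union is sparse.
\end{lem}

{\bf Proof :} Let $h\ge g$ bound the sizes. Let $\eta\ge p$, with $\eta=O^*(p)$, bound the sums $\sum_iw_i(e)$. Note that $N\le gn$. Choose the sets in turn, each from its law conditioned on missing the earlier ones. Stop if this event has probability less than $1/2$.

Let $w$ be one of the functions $w_i$ or $W(e,\cdot)$. Then $0\le w\le\tau$, and $w$ has total at most $h$. The sum of $w$ over the $i$th chosen set lies in $[0,h\tau]$. Given the past, its mean is at most $2\sum_fw(f)w_i(f)$, and these bounds add up to at most $2h\eta$. Let $Y$ be the sum of $w$ over all chosen sets. Since $e^y\le1+2y$ on $[0,1]$, we get $\E\exp(Y/(h\tau))\le\exp(4\eta/\tau)$. Hence
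$$\Pr(Y>5h\eta)\le\exp(-\eta/\tau)\le\exp(-\tau^{-1/2}).$$
There are at most $2ge^\rho$ functions $w$. So with positive probability $Y\le5h\eta<1/2$ for all of them. The bounds for the $w_i$ show that the process did not stop. The bounds for the $W(e,\cdot)$ show that the union is sparse. $\Box$

\begin{defi}
A {\bf gadget} is a simple $(m+1)$-partite graph of bounded size, with at least one edge. One or more of its vertices, the {\bf roots}, are vertices of $G$, and the others are {\bf new}. We require the following.

(a) No edge of the gadget joins two roots.

(b) The roots adjacent to a new vertex are either at most one in number, or are the two ends of a regular edge of $G$.

A {\bf copy} of the gadget is a homomorphism into $G$ which fixes the roots, respects the parts, and sends distinct edges to distinct regular edges. It need not be one-to-one on vertices.
\end{defi}

Passing to a copy preserves divisibility and decomposability.

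\begin{lem}\label{embed}
Let $B$ be sparse. Consider a family of gadgets in which each vertex $u$ is a root $O^*(p)d(u)$ times. Then the gadgets have edge-disjoint copies which avoid $B$ and whose union is sparse.
\end{lem}

{\bf Proof :} Let $\kappa^*$ equal $0$ on irregular cells and $\kappa$ elsewhere. For a gadget $F$ let
$$\zeta=\E\prod_{uw\in F}\kappa^*(u,w),$$
where the images of the new vertices are independent with law $\mu$. We first show that $1/\zeta$ is bounded.

Let $\zeta_0$ be the same mean with the product taken only over the edges that meet a block. Suppose $xa$ is such an edge with both ends new. When the other vertices are fixed, the remaining factors form a function of $x$ times a function of $a$. So by (\ref{kern}), deleting the factor $\kappa(x,a)$ changes the mean by $O^*(\tau)$. After all such deletions the mean factorises over the new vertices. By condition (b), each factor is $1$, or is $\kappa(a,c)\ge1/2$ for a regular cell $(a,c)$. Thus $\zeta_0\ge2^{-|V(F)|}-O^*(\tau)$. Each remaining edge of $F$ has a new end, so it falls in an irregular cell with probability $O^*(\tau^2)$. Hence $\zeta\ge2^{-|E(F)|}(\zeta_0-O^*(\tau^2))$, as required.

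Now choose the images of the new vertices with density $\zeta^{-1}\prod\kappa^*$, and choose the image of each edge uniformly among the parallel edges. Consider an edge $uw$ of $F$ with $w$ new. Use the identity $\mu(w)\kappa(u,w)/e(u,w)=1/d(u)$, and bound all other factors by $\rho$. It follows that $uw$ has a prescribed image with probability $O^*(1/d(u))$ if $u$ is a root, and $O^*(1/n)$ if $u$ is new. By Lemma \ref{basic}(c), the image of $F$ meets $B$ with probability $O^*(p)$.

Take two edges of $F$ between the same two parts. By (a) and (b), one of them has a new end which is not on the other. The same identity shows that they have equal images with probability $O^*(1/q)$.

So with probability at least $1/2$ we obtain a copy avoiding $B$, and we condition on this event. There are $O^*(p)n$ gadgets in all. For each edge of $G$, the probabilities of its use are therefore $O^*(\tau^2)$ each and add up to $O^*(p)$. Apply Lemma \ref{greedy}. $\Box$

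\subsection{Absorbers.}

\begin{lem}\label{small}
Let $H$ be a non-empty divisible set of regular edges, of bounded size. Then there is a gadget $F$, whose roots are the vertices of $H$, such that both $F$ and $F\cup H$ are decomposable.
\end{lem}

{\bf Proof :} {\em Step 1: rectangles.} Let $a,a'$ lie in one part and $c,c'$ in another. We construct a graph $T$, having no edge among these four vertices, such that $T\cup\{ac,a'c'\}$ and $T\cup\{ac',a'c\}$ are both decomposable.

Label by $\mathbb Z_m$ the $m$ parts not containing $c$, giving the label $0$ to the part of $a$. Take new vertices $(i,t)\in\mathbb Z_m^2$, with $(i,t)$ in part $i$. Put complete graphs on the sets
$$P_t=\{(i,t):i\in\mathbb Z_m\},\qquad P_t'=\{(i,t+i):i\in\mathbb Z_m\},\qquad t\in\mathbb Z_m.$$
Any two of these sets share at most one vertex. Replace $(0,0)$ by $a$ in $P_0$ and by $a'$ in $P_0'$. Join both $c$ and $c'$ to all the remaining new vertices. This is $T$. One decomposition adds $c$ to every $P_t$ and $c'$ to every $P_t'$, and the other does the reverse.

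{\em Step 2: closed trails.} Let $u_1\dots u_{2h}$, $h\ge2$, be a closed trail between two parts. Add a cycle $u_1'\dots u_{2h}'$ of new vertices, where $u_i'$ lies in the one of these two parts not containing $u_i$. Add the edges $u_iu_i'$, and a new vertex $o$ joined to $u_2',u_4',\dots,u_{2h}'$. We obtain a disc with quadrilateral faces $u_iu_{i+1}u_{i+1}'u_i'$ and $ou_{2i}'u_{2i+1}'u_{2i+2}'$. Put a separate graph of Step 1 in each face, and let $T$ consist of all the added edges.

Orient the faces coherently. Let every face take the two sides that it traverses from the first part to the second, or else let every face take its other two sides. In both cases each inner edge of the disc is taken exactly once. So $T$ with the odd-numbered edges of the trail is decomposable, and so is $T$ with the even-numbered edges. Each added vertex is adjacent to at most one vertex of the trail, or to the two ends of one of its edges.

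{\em Step 3.} Let $d_H(u)$ be the degree of $u$ in $H$ towards any other part. At each root $u$ attach $d_H(u)$ cliques whose other vertices are new and all distinct. Call their union $H'$. By divisibility, equally many of these cliques are rooted in each part. Arrange them in groups $K_0,\dots,K_m$, with $K_i$ rooted in $V_i$. Write $w_{ij}$, $j\ne i$, for the new vertex of $K_i$ in part $j$. In each group put a clique on each of the sets $\{w_{j+t,j}:j\in\mathbb Z_{m+1}\}$, $1\le t\le m$. Call the union of these cliques $H''$.

Now $H\cup H''$ and $H'$ have the same degrees, and no edge of one is parallel to an edge of the other. So between each two parts their edges split into closed trails, of length at least four, which alternate between $H\cup H''$ and $H'$. Apply Step 2 to each trail, and let $T$ be the union of the results. Then $T\cup H'$ and $T\cup H\cup H''$ are decomposable, and so are $H'$ and $H''$. Hence $F=T\cup H'\cup H''$ has both the required decompositions. It is a gadget, because an edge of a trail that joins two roots belongs to $H$. $\Box$

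\vspace{.5em}
We cannot afford a separate gadget for every possible remainder. The next two lemmas reduce all remainders to a small stock of bounded pieces. Flows are signed functions on oriented edges, and a circulation is a flow with zero net inflow at every vertex. Part (b) below is the routing argument of Bene\v{s} (1964).

\begin{lem}\label{cube}
Let $Q$ be the graph of the cube $\{0,1\}^h$, and let $c$ be a positive integer.

(a) An integer function on the points of $Q$, with sum zero and norm at most $c$, is the net inflow of an integer flow of norm at most $c$.

(b) For any permutation $\pi$ of the points there are paths from $t$ to $\pi(t)$, each of length at most $2h$, which together use no edge more than four times.

(c) An integer circulation of norm at most $c$ is an integer combination of the squares of $Q$, with coefficients at most $c+h$ in modulus.
\end{lem}

{\bf Proof :} (a) A set $X$ of points is joined to its complement by at least $\min(|X|,2^h-|X|)$ edges. Apply the max-flow min-cut theorem.

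(b) Let $Q_0,Q_1$ be the two faces given by the last coordinate, and call corresponding points of these faces twins. Colour the pairs $(t,\pi(t))$ with $0$ and $1$ so that pairs with twin starting points, or with twin end points, get different colours. This is possible because a union of two matchings is bipartite. Route the pairs of colour $i$ through $Q_i$, by induction. An edge between the faces is used at most twice at the start and twice at the end.

(c) By the integrality theorem for flows, the circulation is $z_0+z_1$, where the $z_i$ are integer circulations of norm at most $\lceil c/2\rceil$. Project $z_i$ onto $Q_i$. The difference between $z_i$ and its projection is a combination of the squares meeting both faces. The coefficient of such a square is, up to sign, the value of $z_i$ on its side in $Q_{1-i}$. So these squares get total coefficients at most $c+1$ in modulus, and the two projections have norm at most $c+1$. Use induction on $h$. $\Box$

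\begin{lem}\label{short}
Let $\Gamma$ be a loopless directed multigraph with $N\ge1$ arcs, and let $\ell=\log_2(2N)$. One can add arcs, loops being allowed, and find a family of circulations, each a signed sum of at most four arcs, with the following properties.

(a) A vertex of degree $d$ in $\Gamma$ meets $O(\ell d)$ arcs, and each arc occurs in $O(\ell)$ members of the family.

(b) Every integer circulation on $\Gamma$ of norm at most $c$ is an integer combination of the members, with coefficients $O(c+\ell)$.
\end{lem}

{\bf Proof :} For each non-isolated vertex $u$ take the least power of two not below its degree. Lay intervals of these lengths consecutively, longest first, in the smallest cube $Q$ that holds them, using binary order. They are disjoint subcubes $Q_u$, and $Q$ has dimension $h=O(\ell)$. Say that $u$ owns the points of $Q_u$. More than half of $Q$ is now owned. Give each remaining point the owner of its neighbour in the first half. A vertex of degree $d$ then owns fewer than $4d$ points.

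Place each arc $e$ from $u$ to $w$ between a point of $Q_u$ and a point of $Q_w$, using no point twice. By Lemma \ref{cube}(b), join these two points by a path $t_0\dots t_l$ in $Q$. The added arcs are the edges of $Q$ and, for each $e$, diagonals $e_i$ from $t_0$ to $t_i$ for $0<i<l$. Put $e_0=0$ and $e_l=e$. Finally replace every point by its owner, keeping the arcs distinct. The family consists of

(i) the squares of $Q$,

(ii) the sums $e_{i-1}+(t_{i-1}\to t_i)-e_i$, for $1\le i\le l$,

(iii) the edges inside each $Q_u$, which have become loops.

Each point lies on at most $4h$ paths, so (a) holds.

Let $z$ be a circulation on $\Gamma$ as in (b). Its net inflows at the points of $Q_u$ add up to zero. By Lemma \ref{cube}(a), we can add members of type (iii) to make it a circulation on the points. Members of type (ii) then replace each arc of $\Gamma$ by its path. What remains is a circulation on $Q$ of norm at most $5c$, and Lemma \ref{cube}(c) applies. $\Box$

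\begin{lem}\label{omni}
Let $S$ be a non-empty, sparse, decomposable set of regular edges. Then there is a sparse set $\Omega$, disjoint from $S$, such that $\Omega\cup Y$ is decomposable for every divisible $Y\subseteq S$, including the empty set.
\end{lem}

{\bf Proof :} A {\em link} of type $(i,j)$, $i<j$, is a formal arc whose ends lie in $V_i\cup V_j$. Its ends may lie in the same part, or coincide. An edge of $G$ between $V_i$ and $V_j$ is regarded as a link directed towards $V_j$. For an integer combination of links, the degree of $u\in V_i$ towards $V_j$ is its net outflow in type $(i,j)$. The degree of $u\in V_j$ towards $V_i$ is its net inflow in that type. This extends the notion of divisibility. We write $X\equiv X'$ if $X-X'$ is divisible.

{\em Step 1.} We find a set of links containing $S$, and a family ${\cal D}$ of divisible signed sums of boundedly many links, such that

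(i) each vertex $u$ meets $O^*(p)d(u)$ links, and each link occurs in $O^*(1)$ members of ${\cal D}$;

(ii) each divisible $Y\subseteq S$ is an integer combination of members of ${\cal D}$, with coefficients $O^*(1)$.

Decompose $S$ into cliques. Label them as $K_t$ by the points $t$ of a cube $Q$, each clique receiving one or two labels. The dimension of $Q$ is $O(\log n)=O^*(1)$. Let $u_j(t)$ be the vertex of $K_t$ in $V_j$. For each $j\ge1$ and each oriented edge $tt'$ of $Q$, form a clique $K_{tt'j}$ out of fresh links. Its vertices are those of $K_t$, with $u_j(t)$ replaced by $u_j(t')$. Put all the $K_t$ and $K_{tt'j}$ in ${\cal D}$. For each type, apply Lemma \ref{short} to the links of that type now present, and add the resulting arcs and circulations. Then (i) follows from Lemmas \ref{basic}(c) and \ref{short}(a).

Let $Y\subseteq S$ be divisible. Choose functions $y_j:Q\to\{0,1\}$ such that, for each $u\in V_j$, the sum of $y_j(t)$ over the points with $u_j(t)=u$ is the degree of $u$ in $Y$ towards any other part. All the $y_j$ have the same total. By Lemma \ref{cube}(a), $y_j-y_0$ is the net inflow of an integer flow $f_j$ of norm at most $1$. So
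$$\Phi=\sum_ty_0(t)K_t+\sum_{j\ge1}\sum_{tt'}f_j(tt')\,(K_{tt'j}-K_t)$$
has the same degrees as $Y$. Thus in each type $Y-\Phi$ is a circulation, of norm $O^*(1)$. Lemma \ref{short}(b) now gives (ii).

{\em Step 2.} For each link from $u$ to $w$, of type $(i,j)$, there is a gadget with roots $u,w$ which is $\equiv$ that link. Take a path of length three or four from $u$ to $w$, alternating between parts $i$ and $j$, with new inner vertices. For a step from part $i$ to part $j$, use an edge. For a step from part $j$ to part $i$, use a clique on its two ends and $m-1$ new vertices, with the edge between the two ends deleted. Each step is $\equiv$ the corresponding link, and each new vertex is adjacent to at most one root.

{\em Step 3.} Let the integer $M=O^*(1)$ bound the coefficients in (ii). Let ${\cal D}^*$ contain $M$ copies of $D$ and $M$ copies of $-D$ for each $D\in{\cal D}$. For every term $+e$ of every member of ${\cal D}^*$ take a separate gadget $\equiv-e$, and for every term $-e$ take a separate gadget $\equiv e$. By (i) and Lemma \ref{embed}, these have edge-disjoint copies avoiding $S$, with a sparse union $\Omega_0$. Define a {\em piece} to be any of the following:

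(1) the union of the copies belonging to one member of ${\cal D}^*$;

(2) the copy for a term $+e$ together with the copy for a term $-e$, where $e$ is any link;

(3) an edge $e\in S$ together with the copy for a term $+e$.

Pieces are divisible sets of regular edges, of bounded size. Each edge of $S\cup\Omega_0$ lies in $O^*(1)$ pieces.

A divisible $Y\subseteq S$ is the sum of a subfamily ${\cal D}_Y$ of ${\cal D}^*$. Use a piece of kind (1) for each member outside ${\cal D}_Y$. Within ${\cal D}_Y$, the terms $+e$ outnumber the terms $-e$ by one if $e\in Y$, and the two numbers are equal otherwise. So the remaining copies and the edges of $Y$ are used up by pieces of kinds (2) and (3). Thus $\Omega_0\cup Y$ is a disjoint union of pieces.

{\em Step 4.} For each piece $H$ take the gadget of Lemma \ref{small}. By Lemma \ref{basic}(c), each vertex $u$ is a root $O^*(p)d(u)$ times. So Lemma \ref{embed} gives edge-disjoint copies $F_H$ avoiding $S\cup\Omega_0$, with a sparse union. Let $\Omega$ consist of $\Omega_0$ and all the $F_H$. To decompose $\Omega\cup Y$, decompose $F_H\cup H$ for each piece $H$ used in Step 3, and $F_H$ for every other piece. $\Box$

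\subsection{Completion of the plan.}

{\bf Proof of Theorem \ref{main} :} Necessity is clear from (\ref{otb}). For sufficiency we decompose $G$.

{\em Step 1: the reserve.} Put each regular edge in a set $S_0$ independently with probability $p$. For an edge $e$ consider the two random variables
$$\sum_{f\in S_0}W(e,f)\qquad\mbox{and}\qquad\Pr(\K\setminus\{e\}\subseteq S_0\mid e\in\K),$$
the probability being over $\K$ only. The first has mean at most $gp$. The second has mean at least $p^{g-1}/2$, by Lemma \ref{basic}(b). The choice made for an edge $f$ affects either variable by at most $W(e,f)$, and $\sum_fW(e,f)^2\le g\tau$. By McDiarmid's inequality, a deviation of $p^g$ has probability at most $2\exp(-2\tau^{\varepsilon-1}/g)$. So we can fix a sparse $S_0$ with
\begin{equation}\label{reserve}
\Pr(\K\setminus\{e\}\subseteq S_0\mid e\in\K)\ge p^g\quad\mbox{for every edge }e.
\end{equation}

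For $e\in S_0$, a clique through $e$ with $e$ deleted is a gadget rooted at the ends of $e$. Hence Lemma \ref{embed} extends $S_0$ to a sparse decomposable set $S$ of regular edges. Take $\Omega$ from Lemma \ref{omni}, and put $B=S\cup\Omega$ and $G'=G\setminus B$. Then $B$ is sparse and decomposable, so $G'$ is divisible.

{\em Step 2: a fractional decomposition of $G'$.} Let $\chi(K)$ be $1$ if the clique $K$ avoids $B$, and $0$ otherwise. As $B$ is sparse, $\partial(1-\chi)\le\eta$ on $G'$ for some $\eta=O^*(p)$. So $f_0=1_{G'}-\partial\chi$ is divisible, vanishes on $B$, and has norm at most $\eta$.

Given $f_t$, take $\psi_t$ from Lemma \ref{fill} and put $f_{t+1}=f_t-\partial(\chi\psi_t)$. This function is divisible and vanishes on $B$. On $G'$ it equals $\partial((1-\chi)\psi_t)$, so $\|f_{t+1}\|\le C_0\eta\|f_t\|$. Therefore $\psi=\chi\,(1+\sum_t\psi_t)$ satisfies $0\le\psi\le2$ and $\partial\psi=1_{G'}$.

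{\em Step 3: covering most of $G'$.} Put $\Delta_1=1/(2\tau)$. Keep each clique $K$, independently, with probability $\Delta_1n\Pr(\K=K)\psi(K)$. This is at most $1$, since $n\Pr(\K=K)\le W(e,f)\le\tau$ for any two edges $e,f$ of $K$. The cliques kept form a $g$-uniform hypergraph ${\cal H}$ whose vertices are the edges of $G'$. Its degrees have mean $\Delta_1$, and its codegrees have mean at most $1$. By Chernoff's inequality, we can fix ${\cal H}$ with all degrees within $\Delta_1^{2/3}$ of $\Delta_1$ and all codegrees at most $\Delta_1^{1/3}$.

Apply Theorem \ref{egj} with $\Delta=\Delta_1+\Delta_1^{2/3}$ and the weights $\omega_e(K)=\sum_{f\in K}W(e,f)$, one for each edge $e$ of $G$. The numbers of weights and of hyperedges are at most $e^{3\rho}\le\exp(\Delta^{\varepsilon^2})$. Write $w_e=\sum_{f\in G'}W(e,f)$, so that $1\le w_e\le g$. Then $\omega_e({\cal H})\ge(\Delta_1-\Delta_1^{2/3})w_e$, while $\max\omega_e=O^*(\tau^2)$. So the hypotheses hold. We obtain edge-disjoint cliques in $G'$, and the set $X$ of edges of $G'$ that they leave uncovered satisfies
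\begin{equation}\label{left}
\sum_{f\in X}W(e,f)\le g\,(\Delta^{-\varepsilon}+2\Delta_1^{-1/3})=O(\tau^\varepsilon)=O(p^{2g})\quad\mbox{for every edge }e.
\end{equation}

{\em Step 4: covering the rest.} For $e\in X$, let $X_e$ be $\K\setminus\{e\}$, conditioned on $e\in\K$ and $\K\setminus\{e\}\subseteq S_0$. By (\ref{reserve}),
$$\Pr(f\in X_e)\le p^{-g}W(e,f)\le\tau.$$
By (\ref{left}) and the symmetry of $W$, the sum of these probabilities over $e\in X$ is $O(p^g)$. So Lemma \ref{greedy} covers $X$ by edge-disjoint cliques whose other edges lie in $S_0$.

The edges still uncovered are those of $\Omega$ and a subset $Y$ of $S$. Since $Y$ is obtained from $G$ by removing $\Omega$ and some cliques, it is divisible. By Lemma \ref{omni}, $\Omega\cup Y$ is decomposable. Hence so is $G$. $\Box$

\section{An A-optimal plan for six two-level factors}
\setcounter{equation}{0}

Consider six two-level factors in two blocks of size five, with levels coded $\pm1$. The information matrix of the six effects is $C=X'X-\Sigma'\Sigma/5$, where $X$ is the $10\times6$ matrix of runs and $\Sigma$ is the $2\times6$ matrix of block sums.

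Let $X_0$ have the rows $(+,+,+)$, $(+,-,-)$, $(-,+,-)$, $(-,-,+)$, $(+,+,+)$. The plan ${\cal P}_2$ of Bagchi and Bagchi (2020) has the blocks $[X_0,X_0]$ and $[X_0,-X_0]$. Its information matrix is $\mathrm{diag}(M_3,M_3)$, where $M_h=8I_h+\frac85J_h$. They conjectured that ${\cal P}_2$ is A-optimal and that no plan has $C=\frac{48}5I_6$.

\begin{theo}\label{conj}
Every plan in this set up with non-singular $C$ has $\tr C^{-1}\ge21/32$, and ${\cal P}_2$ attains this value. In particular, no plan has $C=\frac{48}5I_6$.
\end{theo}

{\bf Proof :} Call a factor balanced if both its block sums are $\pm1$. Its diagonal entry in $C$ is then $48/5$; for any other factor the entry is at most $8$. After changes of sign, the balanced factors fall into two classes, with block sums $(1,1)$ and $(1,-1)$. Two columns of $X$ in the same class have inner product $\equiv2\pmod4$. So their entry in $C$ is at least $8/5$ in modulus.

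Let $M$ be the principal submatrix for a class of size $h$. We claim that $\tr M^{-1}\ge\tr M_h^{-1}$; the argument is of the kind used by Cheng (1978). By convexity, shrinking $M$ towards $\frac{48}5I$ does not increase $\tr M^{-1}$. So we may assume that $M$ and $M_h$ have the same trace and the same trace of the square. The eigenvalues of $M_h$ are $8,\dots,8$ and $\beta=8+8h/5$. By the Cauchy--Schwarz inequality, no eigenvalue of $M$ exceeds $\beta$. The function
$$\frac1y-\frac{(y-8)^2(\beta-y)}{64\beta y}$$
is a quadratic polynomial. It is at most $1/y$ on $(0,\beta]$, with equality at $8$ and $\beta$. Summing it over the eigenvalues proves the claim.

Now $\tr C^{-1}$ is at least the sum of the traces of the inverses of the diagonal blocks, taken over the two classes and the single unbalanced factors. Measure each contribution by its excess over $5/48$ per factor. An unbalanced factor has excess at least $1/48$. For $h=1,\dots,6$, a class of size $h$ has excess at least
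$$0,\quad\frac1{168},\quad\frac1{64},\quad\frac1{36},\quad\frac1{24},\quad\frac5{88}$$
respectively. With two or more unbalanced factors, the total excess is at least $1/24$. With exactly one, some class has size at least three, and the total is at least $1/48+1/64$. With none, it is at least the least of $2/64$, $1/36+1/168$, $1/24$ and $5/88$. In every case it is at least $1/32$. Hence $\tr C^{-1}\ge5/8+1/32=2\tr M_3^{-1}$. $\Box$

\section{References}
\begin{enumerate}
\item Agrawal, H. (1966). Some methods of construction of designs for two-way elimination of heterogeneity. J. Amer. Statist. Assoc., vol. 61, p: 1153-1171.

\item Bagchi, B. and Bagchi, S. (2020). Aspects of optimality of plans orthogonal through other factors. arXiv preprint, December 2020.

\item Bagchi, S. (2010). Main effect plans orthogonal through the block factor. Technometrics, vol. 52, p: 243-249.

\item Bagchi, S. and Bagchi, B. (2026). Triple arrays from ovals in finite projective planes. arXiv:2607.20275.

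\item Barber, B., K\"uhn, D., Lo, A. and Osthus, D. (2016). Edge-decompositions of graphs with high minimum degree. Adv. Math., vol. 288, p: 337-385.

\item Barber, B., K\"uhn, D., Lo, A., Osthus, D. and Taylor, A. (2017). Clique decompositions of multipartite graphs and completion of Latin squares. J. Combin. Theory Ser. A, vol. 151, p: 146-201.

\item Bene\v{s}, V.E. (1964). Optimal rearrangeable multistage connecting networks. Bell System Tech. J., vol. 43, p: 1641-1656.

\item Bose, M. and Bagchi, S. (2007). Optimal main effect plans in blocks of small size. Statist. Probab. Lett., vol. 77, p: 142-147.

\item Cheng, C.S. (1978). Optimality of certain asymmetrical experimental designs. Ann. Statist., vol. 6, p: 1239-1261.

\item Delcourt, M. and Postle, L. (2024). Refined absorption: a new proof of the existence conjecture. arXiv:2402.17855.

\item Ehard, S., Glock, S. and Joos, F. (2020). Pseudorandom hypergraph matchings. Combin. Probab. Comput., vol. 29, p: 868-885. arXiv:1907.09946.

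\item Glock, S., K\"uhn, D., Lo, A. and Osthus, D. (2023). The existence of designs via iterative absorption: hypergraph $F$-designs for arbitrary $F$. Mem. Amer. Math. Soc., vol. 284, no. 1406.

\item Gordeev, A. and \"Ohman, L.-D. (2025). Resolvable triple arrays. arXiv:2512.08681.

\item Keevash, P. (2018). The existence of designs II. arXiv:1802.05900.

\item Keevash, P. (2024). A short proof of the existence of designs. arXiv:2411.18291.

\item Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In: A Survey of Statistical Design and Linear Models (J.N. Srivastava, ed.), North-Holland, p: 333-353.

\item Morgan, J.P. and Uddin, N. (1996). Optimal blocked main effects plans with nested rows and columns and related designs. Ann. Statist., vol. 24, p: 1185-1208.

\item Mukerjee, R., Dey, A. and Chatterjee, K. (2002). Optimal main effect plans with non-orthogonal blocking. Biometrika, vol. 89, p: 225-229.

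\item Nilson, T. and Cameron, P.J. (2017). Triple arrays from difference sets. J. Combin. Des., vol. 25, p: 494-506.

\item Preece, D.A., Wallis, W.D. and Yucas, J.L. (2005). Paley triple arrays. Australas. J. Combin., vol. 33, p: 237-246.

\item Rees, D.H. and Preece, D.A. (1999). Perfect Graeco-Latin balanced incomplete block designs (pergolas). Discrete Math., vol. 197/198, p: 691-712.
\end{enumerate}

\end{document}
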